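# Refutable discovery of closed-form laws from measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

Mukouchi and Arikawa required of a discovery machine that it be able to refute its whole hypothesis space, and they constructed such machines for formal languages with a bounded number of axioms. We construct them for numerical laws, which are built from variables and arbitrary constants by at most $n$ arithmetic operations, exponentials and logarithms, and are observed with finite precision.

We first prove that these laws satisfy a finite system of algebraic differential equations whose smooth solutions are all again laws, locally on a dense open set, with $2^{O(n^4)}$ operations. In particular, a locally uniform limit of holomorphic closed forms of bounded size is a closed form in this sense. We then give a machine that either refutes all laws of size $n$ at once or converges to an exact local law for the target. Measurements of values suffice for real laws and for laws with bounded trigonometric arguments. For unrestricted laws they do not, but measurements of derivatives do. No conjecture of transcendental number theory is assumed.

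## 1. Introduction

A program that searches for a scientific theory has no guarantee that the theory lies in the space being searched. Mukouchi and Arikawa [20] therefore asked for machines that either identify the target or stop and report that the entire space is wrong. They characterized this ability by two conditions: every target outside the space must be excluded by finitely many facts, and consistency of facts with the space must be decidable. They verified both for length-bounded elementary formal systems with at most $n$ axioms. Later work developed the notion for recursive functions and languages [12, 19]. Hirowatari and Arikawa [10] studied inference of real functions from approximate data, and Hirowatari et al. [11] defined refutable inference in that setting and compared it with other criteria.

The laws of quantitative science, however, are mostly closed formulas with adjustable constants, and symbolic regression systems search among such formulas. Can the space of *all* formulas with $n$ operations be refuted by measurements? The argument in [20] rests on the finiteness of the set of hypotheses relevant to a fact. Here the constants range over an unbounded continuum, and both conditions become difficult.

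The first difficulty is that measurements cannot separate a space from its limits. As constants tend to zero or infinity, terms cancel and new functions appear. For instance, $(x^\varepsilon-1)/\varepsilon$ tends to $\log x$. If a function with no closed form could arise in this way, a machine observing it could neither find a law nor refute the space. The second difficulty is that consistency is a question about the real exponential field, whose decidability is known under Schanuel's conjecture [17] (see also [2]).

Several results bear on the first difficulty. Limits of an exp-log expression in one variable are described by asymptotic expansions, as in the work of Dahn [7]. Arbitrary limits of real laws of bounded size are definable in the real exponential field, by the theorem of Marker and Steinhorn [18]. This does not make them closed forms, since Lambert's function $W$ is definable too. Petersen et al. [21] showed that many neural networks of fixed size form nonclosed sets. Yarotsky [23, 24] determined the limits of some shallow trigonometric families, and exhibited formulas of fixed size that are dense among all continuous functions. For purely arithmetic programs, the method of Lehmkuhl and Lickteig [16] and Bürgisser [6] turns a limit into an exact program at exponential cost.

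In this paper we settle the question for all compositions of arithmetic operations, exp and log, with complex constants and in any number of variables. We show that the differential equations common to the laws of size $n$ force a function to be a law of size $2^{O(n^4)}$, locally on a dense open set. Passing to a smooth limit never requires an additional exponential or logarithm. We then obtain discovery machines that work uniformly in $n$ and avoid the decision problem for the exponential field. As in [20], where the empty language has to be added to the pattern languages, the space must be enlarged. The point is that closed forms of bounded size suffice for the enlargement.

Section 2 gives the definitions. Section 3 bounds the size of a limit when no subexpression varies infinitely fast, and Section 4 reduces the general case to this one. Section 5 derives the theorem on differential equations. Section 6 treats measurements of values alone. Section 7 constructs the machines, which is our main result.

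## 2. Preliminaries

We fix variables $x=(x_1,\dots,x_d)$ and an integer $n\ge1$. All implied constants are absolute.

**Definition.** A *scheme* is a finite list of nodes, one of which is the *output*. Each node is an *input* $x_j$, a *parameter*, or the result of applying one of $+,-,\times,\div,\exp,\log$ to earlier nodes. The *size* is the number of operations. A node $z=\exp y$ or $y=\log z$ determines a *pair* $(y,z)$.

A *law* on an open subset of $\mathbb R^d$ or $\mathbb C^d$ is the output of an assignment of analytic functions to the nodes such that the inputs are the coordinates, the parameters are complex constants, the arithmetic equations hold with nonvanishing divisors, and $z=e^y$ for each pair. The law is of *bounded phase* if $|\operatorname{Im}y|<\pi$ for each pair. It is *real* if all nodes are real at real points.

After unused nodes are dropped, a scheme of size at most $n$ has at most $3n$ nodes, and there are finitely many such schemes. A law of bounded phase is determined by its scheme $S$ and its parameter vector $c$, and we denote it by $S(x;c)$. Real laws are of bounded phase. Complex constants provide the trigonometric functions and their inverses.

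**Definition.** A *target* is a continuous function $f:(0,1)^d\to\mathbb C$. A *fact* is a true inequality $|\partial^\alpha f(q)-b|<\delta$, where $q$ is a rational point, $b\in\mathbb Q(i)$, and $\delta$ is rational. A *value presentation* is an infinite sequence of facts with $\alpha=0$ in which every $q$ occurs with arbitrarily small $\delta$. A *smooth presentation* of a $C^\infty$ target is defined in the same way, with every $(q,\alpha)$ occurring. A law is *consistent* with a finite set of facts if it is defined near the points concerned and satisfies the inequalities.

A *box* is a product of nondegenerate closed intervals with rational endpoints. Boxes of inputs are taken inside $(0,1)^d$. A machine *identifies $f$ in a box $B$* if it produces guesses $(S,B',c)$ such that the scheme $S$ and the box $B'\subseteq B$ are eventually constant, and the rational vectors $c$ converge to some $c^*$ with $S(x;c^*)=f(x)$ on $B'$.

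For an analytic target, identification in one box determines the whole function. For a general target, identification in every box does so. The following examples explain two features of our main theorem.

**Example 1.** The real laws $t^{-1}\log(1+e^{t(x-1/2)})$ converge uniformly to $\max(x-\frac12,0)$ as $t\to\infty$. No value facts about this target exclude them, and the target is not a single law. Thus different laws must be allowed on different boxes.

**Example 2** (cf. [24]). For distinct rationals $q_1,\dots,q_k$, the numbers $e^{q_i}$ are linearly independent over $\mathbb Q$. By Kronecker's theorem, the laws $a\sin(be^x)$ approximate any real values at these points. Hence value facts about a real target never refute a space containing these laws.

We next describe laws algebraically. A *differential field* is a field of characteristic zero with commuting derivations $D_1,\dots,D_d$. A formula involving $D$ is asserted for each $D_j$.

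**Definition.** For a scheme $S$ with $s$ nodes, let $V$ be the variety of tuples $(p_1,\dots,p_s)$ that satisfy the arithmetic equations, with nonzero divisors and with $p_z\neq0$ for each pair $(y,z)$. No relation between $p_y$ and $p_z$ is imposed. A *run* of $S$ in a differential field $L$ is a point $a\in V(L)$ such that

(2.1) $D_ia_k=\delta_{ij}$ if node $k$ is the input $x_j$, $Da_k=0$ if it is a parameter, and $Da_z=a_zDa_y$ for each pair $(y,z)$.

We write $a_o$ for the output, and often write $y,z$ for $a_y,a_z$.

We ignore schemes with $V$ empty. The nonarithmetic nodes are free coordinates, so $V$ is isomorphic over $\mathbb Q$ to a Zariski open subset of an affine space. The rules (2.1) define derivations on $L_S=\mathbb Q(V)$. They commute, because $[D_i,D_j]z=z[D_i,D_j]y$ for each pair. Let $I(S)$ be the prime differential ideal of those differential polynomials $P\in\mathbb Q\{Y\}$ for which $P(a_o)=0$ in $L_S$. Membership in $I(S)$ is an identity of rational functions, so it is decidable. Every law with scheme $S$ satisfies all equations in $I(S)$.

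All valuations are trivial on $\mathbb Q$. For a valuation $v$ on $L$, we denote the valuation ring, its maximal ideal and the residue field by $O_v$, $\mathfrak m_v$ and $L_v$. The *center* of $v$ on a subring of $O_v$ is the intersection of that subring with $\mathfrak m_v$.

**Definition.** A valuation $v$ on a differential field is *small* if $DO_v\subseteq O_v$ and $D\mathfrak m_v\subseteq\mathfrak m_v$. It is *monotone* if $v(Da)\ge v(a)$ for all $a$.

Monotone valuations are small. If $v$ is small, then $L_v$ is a differential field, and the composite of $v$ with a small valuation on $L_v$ is small. Taking residues is our algebraic substitute for taking limits.

**Lemma 1.** *Let $v$ be a small valuation on $L$.*

(a) (Aschenbrenner et al. [1, Proposition 6.2.1]) *Every extension of $v$ to an algebraic extension of $L$ is small.*

(b) *For $a\in L^\times$ and every integer $k\ge1$, we have $k\,v(Da/a)\ge-|v(a)|$.*

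**Proof of (b).** In the algebraic closure, choose $b$ with $b^k=a^{\pm1}$ and $v(b)\ge0$. By (a), $v(Db)\ge0$. Hence $v(Da/a)=v(Db/b)\ge-v(b)$. □

## 3. Monotone degenerations

In this section $S$ is a scheme with $s=O(n^2)$ nodes and at most $n$ pairs. Following [6, 16], we replace a degeneration by one along an algebraic curve of bounded degree. To use this method, we must show that finitely many Taylor coefficients control the whole degeneration. We do so by counting the zeros of a deformation, an idea used by Gabrielov [9].

Let $V^\times=V\cap(\mathbb C^\times)^s$, and assume that it is nonempty. For $p\in V^\times$, define germs $u_i(h)$ at $0\in\mathbb C^d$ as follows. The input $x_j$ is $p_i+h_j$, a parameter is $p_i$, the arithmetic nodes are evaluated as usual, and each pair satisfies
$$u_z=p_z\exp(u_y-p_y),\qquad u_y(0)=p_y.$$
These germs form a run with $u_i(0)=p_i$. Put
$$U_i=u_i/p_i=\sum_\alpha J_{i,\alpha}(p)h^\alpha .$$

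By (2.1) and induction, $D_ju_i$ is a Laurent polynomial in the nodes of degree at most $3s$, where the degree is the sum of the absolute values of the exponents. Hence, for $|\alpha|\geq1$, $J_{i,\alpha}$ is a Laurent polynomial over $\mathbb Q$ of degree $O(s|\alpha|)$. The same computation shows that every run $a$ with nonzero nodes satisfies
$$J_{i,\alpha}(a)=D^\alpha a_i/(\alpha!\,a_i). \tag{3.1}$$

**Definition.** An *arc* is a tuple $p(\varepsilon)$ of meromorphic germs at $\varepsilon=0$ such that $p(\varepsilon)\in V^\times$ for small $\varepsilon\neq0$. Node $i$ is *regular* along the arc if the resulting series $U_i(h,\varepsilon)$ is holomorphic near $(0,0)$.

We use the following consequence of Khovanskii's bound, obtained by separating real and imaginary parts.

**Theorem 2** (Khovanskii [14, §1.4]). *Consider $k$ equations in $k$ complex unknowns. Suppose that $m$ of them have the form $u=c\exp(u'-c')$, with unknowns $u,u'$ and constants $c,c'$, and that the others are polynomial of degree at most two. Then at most $2^{O(k+m^2)}k^{O(m)}$ nondegenerate solutions satisfy $|\operatorname{Im}(u'-c')|<\pi/2$ in every exponential equation.*

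**Lemma 3.** *There is an integer $\mu=2^{O(n^2)}$, $\mu\geq1$, with the following property. Suppose that nodes $1,\dots,i$ are regular along two arcs. Let $G$ be a linear combination, with coefficients meromorphic in $\varepsilon$, of the constant $1$, the functions $U_1,\dots,U_i$ of both arcs, and the logarithm of one of them. If*
$$G=\varepsilon^e\bigl(G_0(h)+O(\varepsilon)\bigr),\qquad G_0\neq0,$$
*then $G_0$ vanishes to order at most $\mu$ at $0$.*

**Proof.** Suppose that the order is $k\ge1$. Choose a line $h=\zeta\omega$ on which $G_0$ has order $k$, and work in a polydisc on which all the $U_j$ concerned satisfy $|U_j-1|<\frac12$. For a small $c\ne0$, the equation $G_0(\zeta\omega)=c$ has $k$ simple roots near $0$. So does $\varepsilon^{-e}G(\zeta\omega,\varepsilon)=c$ for a sufficiently small $\varepsilon\neq0$, which we now fix.

Take as unknowns $\zeta$, the values of the nodes along both arcs, and the logarithm occurring in $G$. Impose their defining equations and the linear equation $\varepsilon^{-e}G=c$. The defining equations have a triangular Jacobian with nonzero diagonal in the unknowns other than $\zeta$. Thus each simple root gives a nondegenerate solution. For each pair, $u_y-p_y$ is the principal logarithm of $U_z$, so the condition on imaginary parts holds. Theorem 2 applies with at most $2s+2$ unknowns and $2n+1$ exponential equations. □

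**Lemma 4.** *If $J_{i,\alpha}(p(\varepsilon))$ is bounded as $\varepsilon\to0$ for all $i$ and all $|\alpha|\le\mu$, then every node is regular along the arc.*

**Proof.** We use induction on $i$. A parameter has $U_i=1$. An input has $U_i=1+h_j/p_i$, and $1/p_i$ is bounded. Products and quotients of regular nodes are regular, since $U_j(0,\varepsilon)=1$. In the remaining cases define $G$ as follows.

(i) If $u_i=u_j\pm u_l$, let $G=U_i=(p_jU_j\pm p_lU_l)/p_i$.

(ii) If node $i$ is $\exp y$, let $G=\log U_i=p_y(U_y-1)$.

(iii) If node $i$ is $\log z$, let $G=U_i=1+(\log U_z)/p_i$.

In each case, the coefficient of $h^\alpha$ in $G$ is bounded for $|\alpha|\le\mu$. By Lemma 3, a pole of $G$ in $\varepsilon$ would occur in one of these coefficients. Hence $G$ is holomorphic, and so is $U_i$. □

Write $J^r$ for the tuple of all $J_{i,\alpha}$ with $|\alpha|\le r$.

**Lemma 5.** *Let $r\geq1$, and let $b$ lie in the Zariski closure of $J^r(V^\times)$. There is an arc with $J^r(p(\varepsilon))\to b$ and $|\operatorname{ord}_\varepsilon p_i|\le O(s^2r)^s$ for all $i$.*

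**Proof.** The Zariski and Euclidean closures of a constructible set agree. Thus $J^r$ tends to $b$ along a sequence in $V^\times$. After passing to a subsequence, we can choose $e_i=\pm1$ so that each $p_i^{e_i}$ converges too. Put
$$\Phi(p)=(p_1^{e_1},\dots,p_s^{e_s},J^r(p)).$$
Let $X$ be the closure of $\Phi(V^\times)$, and let $P\in X$ be the limit of the sequence. If $H$ is the union of the first $s$ coordinate hyperplanes, then $X\setminus H=\Phi(V^\times)$, because $V^\times$ is closed in the torus.

The variety $X$ is irreducible, with $1\le\dim X\le s$. The set $V^\times$ is defined in the torus by at most $s$ equations of degree at most two. A hyperplane pulls back under $\Phi$ to an equation of degree $O(s^2r)$ after denominators are cleared. Bézout's inequality therefore gives $\deg X\le O(s^2r)^s$.

Cut $X$ by $\dim X-1$ generic hyperplanes through $P$. We obtain a curve through $P$, of degree at most $\deg X$, which meets $H$ in finitely many points. Parametrize one of its branches at $P$ by a local parameter $\varepsilon$. Each of the first $s$ coordinates vanishes to order at most $\deg X$. Applying $\Phi^{-1}$ gives the arc. □

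**Proposition 6.** *Let $a$ be a run of $S$ in a field $L$ with a monotone valuation $v$. Suppose that $a_o\in O_v$, and let $\iota:L_v\to\mathbb C$ be a field embedding. Then*
$$\sum_\alpha\iota\bigl(\overline{D^\alpha a_o}\bigr)\,h^\alpha/\alpha! \tag{3.2}$$
*is the Taylor series at $0$ of a law of bounded phase and of size $2^{O(n^4)}$. This law has no more exp nodes and no more log nodes than $S$. It can be taken real if $\iota(L_v)\subseteq\mathbb R$.*

**Proof.** If $a_o\in\mathfrak m_v$, the series is zero. Otherwise we delete the nodes of value zero, replacing $u\pm0$ and $0+u$ by $u$, $0-u$ by $(-1)\times u$, and $\exp0$ by a parameter. Thus we may assume that all nodes are nonzero.

(I) *Choice of an arc.* By (3.1) and monotonicity, $J_{i,\alpha}(a)\in O_v$. Let $b_{i,\alpha}\in\mathbb C$ be the image of its residue. The closure of $J^r(V^\times)$ is defined over $\mathbb Q$. Its equations hold at $J^r(a)$, and hence at $(b_{i,\alpha})_{|\alpha|\le r}$. For each $r\ge\mu$, Lemma 5 gives an arc with this limit, and all nodes are regular along it by Lemma 4.

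Compare the arcs for $\mu$ and $r$. Their functions $U_i(h,0)$ agree through order $\mu$, so they are equal by Lemma 3. Since $r$ is arbitrary, the arc for $\mu$ satisfies
$$U_i(h,0)=\sum_\alpha b_{i,\alpha}h^\alpha .$$
We fix this arc. It has $|\operatorname{ord}p_i|\le\kappa$ for an integer $\kappa=2^{O(n^4)}$, and (3.2) equals $\iota(\overline{a_o})U_o(h,0)$.

(II) *Computation of the limit.* Write $U_i=\sum_kU_{i,k}(h)\varepsilon^k$. For $i=1,\dots,s$, we compute the $U_{i,k}$ with $k\le2\kappa(s-i)$. The multipliers in (i)–(iii) of Lemma 4 have poles of order at most $2\kappa$, so the coefficients already computed suffice. Their Laurent coefficients are used as constants. Products and quotients are computed by the usual recursions for power series.

For an exp or log node, we have to pass between series $G$ and $U=e^G$. We use
$$U_0=e^{G_0},\qquad kU_k=\sum_{j=1}^k jG_jU_{k-j}.$$
This takes one exponential in one direction and one logarithm in the other. The total number of operations is $O(s^3\kappa^2)$. At $h=0$, every argument of exp is $0$, and every argument of log and every nonconstant divisor is $1$. So we obtain a law of bounded phase near $0$.

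If $\iota$ is real, then all $U_{i,0}$ and their logarithms are real for real $h$. These are the only arguments of exp and log and the only nonconstant divisors. We carry out the other operations on real and imaginary parts separately, which gives a real law at a constant factor in size. □

## 4. Elimination of fast exponentials

A node such as $e^{tx}$ with $t\to\infty$ has unbounded logarithmic derivative, so it violates monotonicity. Asymptotic expansions treat the fastest such exponential as an independent variable (cf. [7]). We avoid expanding the scheme, since that would increase its size too much. Instead we change the derivations so that this node becomes a constant.

**Lemma 7.** *Let $L$ be generated over $\mathbb Q$ by a run, and let $v$ be small but not monotone. There are a monotone coarsening $w$ of $v$, a homomorphism $\nu:L^\times\to\mathbb Q$ vanishing on $O_w^\times$, and a nonzero derivation $E$ of $L$ such that:*

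(4.1) *$E$ commutes with the $D_j$ and vanishes on the inputs and parameters;*

(4.2) *$Ez/z=Ey+\nu(z)$ for each pair $(y,z)$;*

(4.3) *$Ea/a-\nu(a)\in\mathfrak m_w$ for each $a\in L^\times$.*

**Proof.** Since $L$ has finite transcendence degree, the value group has finitely many convex subgroups. Let $\Delta$ be the least one containing all negative values $v(D_ja/a)$, and let $\Delta'$ be its largest proper convex subgroup. Choose $b$ and $j_0$ such that $v(D_{j_0}b/b)$ is negative and outside $\Delta'$. Let $w$ be $v$ modulo $\Delta$. Then $w$ is monotone.

An ordered embedding $\Delta/\Delta'\subseteq\mathbb R$ gives a nonarchimedean absolute value on $L_w$, trivial on $\mathbb Q$. By Lemma 1(b) and the choice of $b$,
$$|Dg|\le|g|\quad(g\in L_w),\qquad \bigl|\overline{D_{j_0}b/b}\bigr|>1. \tag{4.4}$$
Extend this absolute value to the algebraic closure $\ell$ of $L_w$.

Let $\mathcal B\subseteq\ell[[h]]$ be the ring of series with bounded coefficients, and put
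$$F=\operatorname{Frac}\mathcal B\ \subseteq\ \Omega=\operatorname{Frac}\ell[[h]].$$
The norm $\|g\|=\sup|g_\alpha|$ is multiplicative on $\mathcal B$, being the limit of the Gauss norms $\max|g_\alpha|\rho^{|\alpha|}$ as $\rho\uparrow1$. It extends to $F$, where $\|\partial_jg\|\le\|g\|$. A series whose partial derivatives all lie in $\mathcal B$ lies in $\mathcal B$ itself, since nonzero integers have absolute value $1$.

Let $\tau(a)=\sum_\alpha D^\alpha a\,h^\alpha/\alpha!$ be the Taylor homomorphism. For $a\in O_w$, we have $\tau(a)\in O_w[[h]]$. By (4.4), its reduction $\bar\tau(a)$ lies in $\mathcal B$ and has norm $|\bar a|$. For any $a\neq0$, let $\lambda(a)\in\ell[[h]]^\times$ be the reduction of $\tau(a)/a$. The map $\lambda$ is multiplicative, and
$$\partial_j\lambda(a)=\bar\tau(D_ja/a)\,\lambda(a). \tag{4.5}$$

Let $\mathcal G=L^\times/\lambda^{-1}(F^\times)$. A unit $a$ of $O_w$ is trivial in $\mathcal G$, because $\lambda(a)=\bar\tau(a)/\bar a$. On the other hand, by (4.4) and (4.5), each positive power of $\lambda(b)$ has a logarithmic derivative of norm greater than $1$. No such power lies in $F$. Thus $b$ has infinite order in $\mathcal G$, and we can choose a homomorphism $\nu:\mathcal G\to\mathbb Q$ with $\nu(b)\ne0$.

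**Claim A.** *The ring $R=\sum_aF\lambda(a)\subseteq\Omega$ is the direct sum of the spaces $F\lambda(a)$, one for each class in $\mathcal G$.*

*Proof of the claim.* Take a shortest nontrivial relation between distinct classes, and divide by its first term. By (4.5), differentiation gives a shorter relation, which must be trivial. Hence every term has zero partial derivatives and lies in $\ell$. This contradicts the distinctness of the classes. □

Multiplication by $\nu(a)$ on $F\lambda(a)$ therefore defines a derivation $\delta$ of $R$. It vanishes on $F$ and commutes with the $\partial_j$.

Let $\Gamma$ be the divisible hull of the value group of $w$. By Kaplansky's theorem [13], $(L,w)$ embeds in the field $\ell((\Gamma))$ of series with well-ordered support, compatibly with values and residues. We regard $\ell[[h]]((\Gamma))$ as a subring of both $\ell((\Gamma))[[h]]$ and $\Omega((\Gamma))$. Put $A=(R\cap\ell[[h]])((\Gamma))$, and extend $\delta$ coefficientwise to $R((\Gamma))$.

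**Claim B.** *We have $\tau(L)\subseteq A$, and $\delta\tau(z)/\tau(z)=\delta\tau(y)+\nu(z)$ for each pair.*

*Proof of the claim.* Suppose that $a\neq0$ and $\tau(a)\in A$. Then
$$\tau(a)=a\lambda(a)(1+\eta_a), \tag{4.6}$$
where $\eta_a\in A$ has positive support. Summing a geometric series shows that $\tau(1/a)\in A$. Hence $\tau^{-1}(A)$ is a field. It contains the parameters, for which $\tau(a)=a$, and the inputs, for which $\tau(a)=a+h_j$.

For a pair, we have $\tau(z)=z\exp(\tau(y)-y)$. Since $Dy=Dz/z\in O_w$, the series $\tau(y)-y$ has coefficients in $O_w$. Its reduction $\theta$ lies in $\mathcal B$, because $\partial_j\theta=\bar\tau(D_jy)$. Put $\eta=\tau(y)-y-\theta$. This series vanishes at $h=0$, all its coefficients have positive value, and
$$\tau(y)=y+\theta+\eta,\qquad \tau(z)=z\lambda(z)e^\eta. \tag{4.7}$$
Power series can be evaluated in $A$ at elements of positive support. Thus $\eta\in A$ if and only if $e^\eta\in A$, and so $\tau(y)\in A$ if and only if $\tau(z)\in A$. Induction on the nodes gives $\tau(L)\subseteq A$. Applying $\delta$ to (4.7) gives the formula. □

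The derivation $\delta$ kills the images of the inputs and parameters. By Claim B and induction on the nodes, it maps $\tau(L)$ into itself. Put $E=\tau^{-1}\delta\tau$. Then (4.1) and (4.2) hold. By (4.6),
$$\tau(Ea/a)=\nu(a)+\delta\eta_a/(1+\eta_a),$$
and the last term has positive support. Setting $h=0$ gives (4.3). Finally, $Eb\neq0$ because $\nu(b)\neq0$. □

**Theorem 8.** *The conclusion of Proposition 6 holds for every run of a scheme of size at most $n$, and every small valuation.*

**Proof.** We may assume that $L$ is generated by the run. Suppose that $v$ is not monotone, and apply Lemma 7. Consider the first node that $E$ does not kill. It is neither an input, a parameter nor an arithmetic node. It is not a node $y=\log z$ either, since $Ez=0$ gives $\nu(z)=0$ by (4.3), and then $Ey=0$ by (4.2). So it is a node $z=\exp y$, with $Ey=0$ and $Ez=\nu(z)z$. Rescale $E$ and $\nu$ so that $\nu(z)=1$, and define
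$$D'_j=D_j-(D_jy)E .$$
These derivations commute, because $E$ commutes with the $D_j$ and kills $y$.

By (4.3), $EO_w\subseteq\mathfrak m_w$. Also $D_jy=D_jz/z\in O_w$. Hence $D'_j-D_j$ maps $O_v$ into $\mathfrak m_w\subseteq\mathfrak m_v$. It follows that $v$ is small for the new derivations and that the derivations on $L_v$ are unchanged. In particular, the series (3.2) is unchanged.

The new derivations agree with the old ones on the inputs, the parameters and the nodes before $z$. We have $D'z=0$. For each later pair $(y',z')$, (4.2) gives
$$D'z'/z'=D'\bigl(y'-\nu(z')y\bigr).$$
We now modify the scheme. Make $z$ a parameter. Replace each later node $z'=\exp y'$ by $\exp(y'-\nu(z')y)$, and each later node $y'=\log z'$ by $\log z'+\nu(z')y$. The modified scheme has a run for the $D'_j$ in the same field, with the same output. It has one exp node fewer, the same number of log nodes, and at most three new nodes for each remaining pair.

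We repeat this step as long as $v$ is not monotone. The process ends after at most $n$ steps, with at most $3n^2$ nodes. Proposition 6 then applies. □

**Definition.** We fix a bound $N(n)=2^{Cn^4}$, with $C$ an integer, for the size in Theorem 8, allowing also for a substitution $h=x-\xi$. A *descendant* of a scheme $S$ of size at most $n$ is a law of bounded phase and of size at most $N(n)$, with no more exp nodes and no more log nodes than $S$.

## 5. Differential equations for laws

A solution of $I(S)$ tells us about the output only, whereas Theorem 8 needs a valuation on all the nodes. We now construct such a valuation.

Let $\mathcal E$ be the differential field generated over $\mathbb C$ by the germs at $0$ of all laws defined there.

**Lemma 9.** *Every small valuation on a differential subfield of $\mathcal E$ extends to a small valuation on $\mathcal E$.*

**Proof.** Adjoin the constants and then the nodes of all laws, one at a time, taking unions at limit stages. It suffices to treat an extension $K(u)$ in which all $D_ju$, or all $D_ju/u$, lie in $K$. If $u$ is algebraic, Lemma 1(a) applies. Otherwise consider the valuation $-\deg_u$. Its ring and its maximal ideal, which is generated by $1/u$, are stable under the derivations. Its differential residue field is $K$. Compose it with the given valuation. □

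**Proposition 10.** *Let $R=\mathbb Q\{Y\}/I(S)\subseteq L_S$. Every prime differential ideal $\mathfrak q$ of $R$ is the center of a small valuation on $L_S$.*

**Proof.** Choose a valuation ring $O$ of $\operatorname{Frac}R$ that contains $R$ and has center $\mathfrak q$, without regard to the derivations. It has finite rank. Let $0=\mathfrak p_0\subset\dots\subset\mathfrak p_e$ be its prime ideals. The Taylor homomorphism $\tau$ maps $R$ into $O[[h]]$. Hence
$$\mathfrak q_i=\tau^{-1}(\mathfrak p_i[[h]])$$
is a prime differential ideal, with $\mathfrak q_0=0$ and $\mathfrak q_e=\mathfrak q$. Put $K_i=\operatorname{Frac}(R/\mathfrak q_i)$.

**Claim.** *For $i<e$, there is a monotone valuation on $K_i$ whose center on $R/\mathfrak q_i$ is $\mathfrak q_{i+1}/\mathfrak q_i$.*

*Proof of the claim.* The localization $O'$ of $O/\mathfrak p_i$ at $\mathfrak p_{i+1}/\mathfrak p_i$ is the ring of a real-valued valuation $w$. The map $\tau$ embeds the differential ring $R/\mathfrak q_i$ in $O'[[h]]$. For each integer $k\geq1$, the Gauss valuation
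$$w_k(g)=\min_\alpha\bigl(k\,w(g_\alpha)+|\alpha|\bigr)$$
on $O'[[h]]$ is nonnegative and satisfies $w_k(\partial_jg)\ge w_k(g)-1$.

Take a nonprincipal ultrapower of the ordered group $\mathbb R$, and divide it by the convex subgroup of finite elements. Let $w_\infty(g)$ be the class of $(w_k(g))_k$. Then $w_\infty$ is a monotone valuation. If some coefficient of $g$ is a unit, the sequence $w_k(g)$ is bounded and $w_\infty(g)=0$. Otherwise the sequence tends to infinity and $w_\infty(g)>0$. So the center is as asserted. □

We construct small valuations $v_i$ on $L_S$ with centers $\mathfrak q_i$. Let $v_0$ be trivial, and suppose that $v_i$ is given. Its residue field contains $K_i$, and it is countable, so it admits a field embedding in $\mathbb C$. Every element of $O_{v_i}$ is a rational function of the nodes, and hence the output of a run of some scheme. By Theorem 8, the Taylor homomorphism therefore embeds the residue field in $\mathcal E$ as a differential field.

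By Lemma 9, the valuation in the claim extends to a small valuation on this residue field. Its composite with $v_i$ is small and has center $\mathfrak q_{i+1}$. Take this composite as $v_{i+1}$. □

The following standard argument lets us pass from Taylor series to functions.

**Lemma 11.** *Let $\mathcal A$ be a $\mathbb Q$-algebra of germs of $C^1$ functions at $\xi\in\mathbb R^d$, closed under partial derivatives. If evaluation at $\xi$ is injective on $\mathcal A$, and $\mathcal A$ has finite transcendence degree, then all germs in $\mathcal A$ are analytic.*

**Proof.** Let $g=(g_1,\dots,g_k)$ be a transcendence basis in $\mathcal A$. Each $u\in\mathcal A$ satisfies a polynomial equation $P(g,u)=0$ with $P_u(g,u)\ne0$ in $\mathcal A$. The latter germ is then nonzero at $\xi$. By the implicit function theorem, $u$ is a holomorphic function of $g$.

In particular, $\partial_jg=\Psi_j(g)$ with $\Psi_j$ holomorphic. For small $h$, the function $t\mapsto g(\xi+th)$ is the unique solution of $y'=\sum_jh_j\Psi_j(y)$ with $y(0)=g(\xi)$. Its value at $t=1$ depends analytically on $h$. □

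**Theorem 12.** *Let $\mathcal S$ be a set of schemes of size at most $n$. Let $f$ be a $C^\infty$ function on an open subset of $\mathbb R^d$ that satisfies all equations in $\bigcap_{S\in\mathcal S}I(S)$. Then, near each point of a dense open subset, $f$ equals a descendant of some $S\in\mathcal S$.*

**Proof.** For each $P\in\mathbb Q\{Y\}$, the boundary of the zero set of $P(f)$ is nowhere dense. By Baire's theorem, the points outside all these boundaries are dense. Let $\xi$ be such a point. Then $P(f)$ vanishes at $\xi$ if and only if it vanishes near $\xi$. Hence these $P$ form a prime differential ideal $\mathfrak q$. Since $\mathcal S$ is finite, $\mathfrak q$ contains $I(S)$ for some $S\in\mathcal S$.

The algebra $\mathbb Q\{Y\}/\mathfrak q$ has finite transcendence degree, so $f$ is analytic at $\xi$ by Lemma 11. By Proposition 10, $\mathfrak q/I(S)$ is the center of a small valuation on $L_S$. Evaluation at $\xi$ embeds $\mathbb Q\{Y\}/\mathfrak q$ in $\mathbb C$, and this embedding extends to the countable residue field. With this choice of $\iota$, the series (3.2) is the Taylor series of $f$ at $\xi$. By Theorem 8, $f$ equals a descendant of $S$ near $\xi$. □

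Let $I_n$ be the intersection of the ideals $I(S)$ over all schemes of size at most $n$.

**Corollary 13.** (a) *There is a finite system of algebraic differential equations over $\mathbb Q$ that is satisfied by all laws of size at most $n$, and each of whose smooth solutions is a law of size at most $N(n)$ near each point of a dense open set.*

(b) *Let $f$ be a limit of laws with a fixed scheme $S$ of size at most $n$, either in the $C^\infty$ topology on a real domain or locally uniformly on a complex domain. Then $f$ is a descendant of $S$ near each point of a dense open set.*

**Proof.** (a) By the Ritt–Raudenbush basis theorem [15], $I_n$ is the radical of a finitely generated differential ideal. A smooth solution of the generators satisfies all of $I_n$.

(b) The equations in $I(S)$ pass to the limit. In the complex case, apply Theorem 12 on translates of $\mathbb R^d$ and use the identity theorem. □

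## 6. Laws of bounded phase

We now consider value facts. By Example 2, we have to restrict the phases. We do not try to decide whether given facts are consistent with a scheme. We search for a proof of inconsistency in a fixed sound theory, and show that a law exists whenever there is no proof.

**Theorem 14** (Berarducci and Servi [4]). *There is a recursively enumerable set $T$ of sentences true in $(\mathbb R,+,\times,<,\exp,\arctan)$ all of whose models are o-minimal.*

The principal logarithm on $\mathbb C\setminus(-\infty,0]$ and its inverse are definable in this structure. Hence so is the partial function $S(x;c)$. We add to $T$ the axioms of real closed fields. We also add the true sentences saying that these two maps are mutually inverse $C^1$ maps, have their usual complex derivatives, and take real values at real arguments.

Let $\mathbf R$ be a model of $T$ and put $\mathbf C=\mathbf R(i)$. We interpret boxes in $\mathbf R^d$. We use cell decomposition, the mean value theorem, and the fact that a definable function is $C^k$ outside a definable set with empty interior [8]. The next lemma also follows from [3].

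**Lemma 15.** *For each definable set $Z\subseteq\mathbf R^d$, every box contains a box that is contained in $Z$ or disjoint from $Z$.*

**Proof.** We use induction on $d$, the case $d=0$ being trivial. Write the box as $B_0\times J$, and take a cell decomposition compatible with $Z$. By induction, shrink $B_0$ into one cell of the base. Let $g_1<\dots<g_k$ be the continuous functions separating the cells above it. Choose $k+1$ disjoint rational intervals $J_l\subseteq J$. Shrink $B_0$ again so that each set $g_i^{-1}(J_l)$ contains it or misses it. Each $g_i$ now meets at most one $J_l$, so some $J_l$ is met by none. Then $B_0\times J_l$ lies in one cell. □

**Theorem 16.** *Let $S$ have size at most $n$, and consider a value presentation of a target $f$. Suppose that, for each finite set of its facts, it is consistent with $T$ that some $S(x;c)$ satisfies them. Then $f$ is a descendant of $S$ near each point of a dense open set. If the hypothesis holds with real parameters, the descendants can be taken real.*

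**Proof.** By compactness, there are an $\aleph_1$-saturated model $\mathbf R$ of $T$ and parameters $c$ in $\mathbf C$, or in $\mathbf R$ in the real case, that satisfy all the facts. Thus $S(q;c)$ is defined and has standard part $f(q)$ at each rational point $q$. From now on, definable means definable from $c$. There are countably many definable sets and functions.

(I) *A generic point.* Inside any given box, we choose boxes $B_1,B_2,\dots$, each in the interior of its predecessor and with diameters tending to zero, such that:

(6.1) each definable set contains or misses some $B_k$;

(6.2) for each definable $g:\mathbf R^d\to\mathbf C$, there is a $B_k$ on which $g$ is everywhere infinitesimal, or on which $|g|$ is bounded below by a positive rational.

We meet these requirements one at a time. For (6.1), use Lemma 15. For (6.2), first shrink the box so that $|g|^2$ is $C^1$ and each of its partial derivatives has constant sign. The center divides the box into $2^d$ boxes. On one of them $|g|$ is at most its central value, and on another it is at least that value. Choose the first if the central value is infinitesimal, and the second otherwise. Let $\xi\in\mathbb R^d$ be the real point common to all the $B_k$.

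(II) *A small valuation.* Identify two definable functions if they agree on some $B_k$. By (6.1), the resulting germs form a differential field, and the germs bounded by an integer form a valuation ring $O$. By (6.2), the maximal ideal $\mathfrak m$ consists of the germs that are infinitesimal throughout some $B_k$. Likewise, a germ outside $O$ is infinite throughout some $B_k$.

By the mean value theorem, a bounded real function cannot have a partial derivative that is infinite throughout a box. An infinitesimal one cannot have a partial derivative whose absolute value exceeds a positive rational throughout a box. Applying this to real and imaginary parts gives $DO\subseteq O$ and $D\mathfrak m\subseteq\mathfrak m$.

(III) *Standard parts.* A germ $g\in O$ has bounded derivatives through order two on some $B_k$. By Taylor's formula,
$$g^\circ(\operatorname{st}x)=\operatorname{st}g(x)$$
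defines a $C^1$ function near $\xi$, with $\partial_jg^\circ=(D_jg)^\circ$. By (6.2), $g^\circ(\xi)=0$ if and only if $g\in\mathfrak m$, and in that case $g^\circ$ vanishes near $\xi$.

The domain of $S(x;c)$ contains all rational points of the cube, so it contains some $B_k$. By the chain rule, the germs of the nodes form a run $a$. Let $L$ be the field they generate. The output is finite at rational points, so $a_o\in O$, and $a_o^\circ=f$ near $\xi$ by continuity.

The germs $g^\circ$ with $g\in L\cap O$ form an algebra isomorphic to the residue field of $L$. By Lemma 11, $f$ is analytic at $\xi$. Theorem 8, with $\iota(\bar g)=g^\circ(\xi)$, now shows that $f$ is a descendant of $S$ near $\xi$. If $c$ is real, then $\iota$ is real. □

In particular, Theorem 16 applies to every continuous pointwise limit of laws $S(x;c)$.

## 7. Discovery machines

It remains to find a law when one exists. This is done by enumeration over compact sets of parameters.

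**Lemma 17.** *There is a procedure which, given $N$, a box $B$ and a value presentation of $f$, identifies $f$ in $B$ by a law of size at most $N$, provided that $f$ equals a law of bounded phase and of size at most $N$ on some box in $B$. The same holds for real laws.*

**Proof.** A *candidate* is a triple $(S,B',C)$, where $S$ has size at most $N$, $B'\subseteq B$ is a box, and $C$ is a box of parameters such that $S$ is defined on $B'\times C$. The candidates can be enumerated by interval arithmetic, since the domain of $S$ is effectively open.

Call $c\in C$ *correct* if $S(x;c)=f(x)$ on $B'$. Call a box $C'\subseteq C$ *excluded* if there are finitely many presented facts $|f(q)-b|<\delta$, with $q\in B'$, such that every $c\in C'$ has $|S(q;c)-b|>\delta$ for one of them. Exclusion can be detected by interval arithmetic. By continuity and compactness, $C'$ is excluded if and only if it contains no correct vector.

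At stage $k$, take the first enumerated candidate whose $C$ is not yet known to be excluded. This choice stabilizes on a candidate with a correct vector. Among the dyadic subboxes of $C$ of depth $k$, take the lexicographically first that has no ancestor known to be excluded, and output its center. If either choice is unavailable, make an arbitrary guess.

For each $j$, the ancestor at depth $j$ of the chosen subbox is eventually the first box of that depth containing a correct vector. Since the correct vectors form a closed set, the centers converge to one of them. □

**Theorem 18.** *For each of the following settings there is a machine that receives $n$, a box $B$ and a presentation of a target $f$:*

(a) *arbitrary laws, smooth targets and smooth presentations;*

(b) *laws of bounded phase, continuous targets and value presentations;*

(c) *real laws, continuous targets and value presentations.*

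*On every such input the machine does one of two things. Either it stops and refutes the space, in which case the facts read are inconsistent with every law of the given kind of size at most $n$. Or it identifies $f$ in $B$ by a law of the given kind of size at most $N(n)=2^{O(n^4)}$. Which of the two happens depends only on $n$ and $f$.*

**Proof.** Consider the procedure in Fig. 1. Its search for a certificate is dovetailed over all initial segments of the presentation.

```
Procedure M(n, B);
begin
  for k = 1, 2, ... do begin
    read the k-th fact;
    continue the search for a certificate for k steps;
    if a certificate has been found then refute the space and stop;
    output the k-th guess of Lemma 17 for N(n) and B;
  end;
end.
```
*Fig. 1. A discovery machine for closed-form laws.*

(I) In setting (a), a certificate consists of some $P\in I_n$, a rational point $q$, and finitely many facts that force $P(f)(q)\ne0$ by interval arithmetic. Membership in $I_n$ is decidable, so the search is effective. A certificate excludes every law of size at most $n$.

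If no certificate is ever found, then each $P\in I_n$ vanishes on $f$ at all rational points, and hence everywhere. By Theorem 12, $f$ equals a law of bounded phase and of size at most $N(n)$ on some box in $B$. Lemma 17, applied to the value facts, identifies it.

(II) In settings (b) and (c), a certificate consists of a finite set of facts and, for each scheme of size at most $n$, a proof from $T$ that no complex (respectively, real) parameters satisfy them. The refutation is correct because $T$ is true.

Suppose that no certificate is ever found. Since there are finitely many schemes, one of them satisfies the hypothesis of Theorem 16. Again Lemma 17 identifies $f$.

Finally, facts are strict inequalities. Any finite set of facts in one presentation is therefore implied by finitely many facts in any other presentation of the same kind. So the existence of a certificate depends only on $n$ and $f$. □

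Thus the laws of size at most $n$ lie in a class that is identified and refuted as in [20], with identification carried out box by box. Every member of this class is locally a law of size at most $N(n)$ on a dense open set.

**Corollary 19.** *Let $f$ be a target that is computable at rational points and is not a law on any box. From $n$ one can compute a rational $\eta_n>0$ and finitely many points such that every law of bounded phase and of size at most $n$ defined at these points has error at least $\eta_n$ at one of them.*

**Proof.** Give a computable value presentation to the machine of Theorem 18(b). It cannot identify $f$, so it stops. Compute a positive lower bound $\eta_n$ for the numbers $\delta-|f(q)-b|$ over the facts read. A law with error less than $\eta_n$ at all these points would be consistent with the facts. □

**Example 3.** The error function and Lambert's function are not elementary [5, 22], so Corollary 19 applies to both. By Corollary 13(b), neither is a $C^\infty$ limit of laws of bounded size, even with unrestricted trigonometric functions. In contrast, both are uniform limits of formulas of fixed size built from $\sin$ and $\arcsin$ [23].

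## 8. Concluding remarks

We have shown that the requirement of Mukouchi and Arikawa can be met by the hypothesis space of closed-form laws. A bound on the number of operations is a testable assumption, although the constants are unbounded and the measurements are inexact. The reason is that limits of laws are again laws of bounded size, provided that either the phases are bounded or the derivatives converge.

Three limitations should be noted. First, the law discovered may be exponentially larger than the laws under test, and for targets of intermediate size the theorem permits either outcome. Already for schemes without exp and log, reducing this gap includes the problem of removing approximation from arithmetic circuits [6]. Second, identification of nonanalytic targets is local, as Example 1 requires. Third, we have given no bound on the running time of the machines, on the order of the equations in Corollary 13(a), or on the decay of $\eta_n$. Newton's iteration approximates Lambert's function within $2^{-2^{\Omega(n)}}$ using $n$ operations. Whether exponentials, logarithms and arbitrary constants can do substantially better is a question we leave open.
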